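# The Price of Uniformity in MCMC Estimation of Marginal Likelihoods for Exponential-Family Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the priors in a Bayesian model form a $k$-parameter exponential family whose canonical parameter ranges over a compact convex set $\mathcal H$, and that a regenerative Markov chain is run at one interior point of $\mathcal H$. Doss and Park (2018) proved a functional central limit theorem for the reweighting estimate of the marginal likelihood surface under envelope conditions. We determine what can be guaranteed if we only have bounds on the surface, on the pointwise asymptotic variances, and on an exponential moment of the tour length. Our lower bounds assume that the sufficient statistic has full support. After $R$ tours, the worst-case uniform error of the reweighting estimate has order $(D_R/R)^{1/2}$, where $D_R$ is a covering quantity that is bounded if and only if $\mathcal H$ is a polytope. The best order for any estimate computed from the draws and the priors is $(\log(2D_R)/R)^{1/2}$. For smooth, positively curved $\mathcal H$ we find both constants exactly: the losses relative to $R^{-1/2}$ are explicit multiples of $(\log R)^{(k-1)/4}$ and $(\log\log R)^{1/2}$. Finally, for geometrically ergodic regenerative chains, a uniform $L^2(\log L)^{(k+1)/2}$ bound on the weights suffices for the functional central limit theorem, and for such curved sets the exponent cannot be lowered.

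## 1. Introduction

This paper deals with the passage from pointwise to simultaneous error statements in Markov chain Monte Carlo. Let $\{\nu_h,\ h\in\mathcal H\}$ be a family of prior densities, let $\ell$ be the likelihood, and let $m(h)=\int\ell\,\nu_h$. Label as $h=0$ the hyperparameter value at which the simulation is run, and put $f_h=\nu_h/\nu_0$. If a chain has the posterior under $\nu_0$ as its invariant distribution, then the average of $f_h$ along the chain estimates $B(h)=m(h)/m(0)$. Empirical Bayes inference needs this estimate to be accurate for all $h$ at once.

Doss and Park (2018) prove a uniform law of large numbers and a functional central limit theorem (CLT) for this estimate. For the latter they assume geometric ergodicity, moments of order $2+\epsilon$, and a square-integrable envelope for certain gradients. Their basic device for checking envelope conditions is the inequality
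$$
\sup_{h\in\mathcal H}f_h\le\sum_{j=1}^d c_jf_{h_j}\qquad\text{for some }h_1,\dots,h_d\in\mathcal H. \tag{1.1}
$$
This is their condition (2.6), which they verify for exponential families after taking $\mathcal H$ to be a rectangle.

We ask how far such conditions can be dispensed with. Suppose we know that after $R$ regeneration tours the asymptotic standard error is at most $\sigma R^{-1/2}$ at every $h$. How large must $q$ be for a band of half-width $qR^{-1/2}$ to be guaranteed to cover all of $B$ with probability $1-\alpha$? For exponential families the answer is governed by the shape of $\mathcal H$. Under the assumptions of Section 2.1 it is as follows.

| $\mathcal H$ | Band around the usual estimate | Band around the best estimate |
|---|---|---|
| polytope | $q\asymp1$ | $q\asymp1$ |
| any other convex body | $q\asymp D_R^{1/2}\to\infty$ | $q\asymp(\log D_R)^{1/2}\to\infty$ |
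| positively curved | $q\sim\sigma\Bigl(\frac{\Omega(\mathcal H)}{-\log(1-\alpha)}\Bigr)^{1/2}\Bigl(\frac{\log R}{2\pi}\Bigr)^{(k-1)/4}$ | $q\sim\sigma\{(k-1)\log\log R\}^{1/2}$ |

Here $D_R$ measures how badly (1.1) fails, and $\Omega(\mathcal H)$ is the centro-affine surface area.

For a single $h$, the sample size needed in importance sampling is studied by Chatterjee and Diaconis (2018) and Block and Shetty (2026). Harris and Kolmogorov (2020) estimate all ratios in a one-parameter family by adaptive sampling, and Papaspiliopoulos, Stumpf-Fétizon and Weare (2026) bound the uniform error of an estimate that combines runs on a grid. With independent draws our estimate is essentially an empirical moment generating function, whose weak convergence inside the region of finite variance is classical (Feuerverger, 1989). Alexander (1987) showed that the CLT over a Vapnik–Chervonenkis (VC) class depends on the tail of the envelope. It is also known that robust estimates can beat the sample mean in a general norm (Lugosi and Mendelson, 2019). What we add, and believe to be new, is the exact extent to which pointwise moments control the envelope of an exponential family, together with the resulting rates and constants.

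Section 2 states the results. Theorem 1 describes $D_R$, Theorems 2 and 3 give the two columns of the table, and Theorem 4 gives sharp conditions for the functional CLT in a fixed model. Section 3 has two illustrations, and the Appendix contains the proofs.

## 2. Uniform Error under Pointwise Conditions

This section has three parts. The first sets up the framework, the second concerns the width of globally valid bands, and the third concerns weak convergence.

### 2.1. A Quantitative Form of the Envelope Condition

Throughout, $\mathcal H\subset\mathbb R^k$ is compact and convex with $0$ in its interior, and
$$
\nu_h(\theta)=\nu_0(\theta)f_h(T(\theta)),\qquad f_h(t)=\exp\{h\cdot t-A(h)\},
$$
where $A$ is finite on a neighborhood of $\mathcal H$. We center $T$ under $\nu_0$, so that $A$ is smooth, convex and nonnegative. The lower bounds and counterexamples use the following condition, which the upper bounds do not need.

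**S** The distribution of $T$ under $\nu_0$ has support $\mathbb R^k$.

Let $F(t)=\max_hf_h(t)$. For $y\ge1$ define
$$
D(y)=\min\Bigl\{\mu(\mathcal H):\ F(t)^2\le\int f_h(t)^2\,\mu(dh)\ \text{ whenever }F(t)\le y\Bigr\},
$$
the minimum being over finite measures $\mu$ on $\mathcal H$, and put $D_R=D(R^{1/2})$. Thus $D(y)$ is the total weight needed in a squared version of (1.1) that is required only up to height $y$. It does not involve the likelihood or the chain.

We call $\mathcal H$ *positively curved* if $k\ge2$ and $\partial\mathcal H$ is of class $C^2$ with Gauss curvature $\kappa>0$. With $n(x)$ the outer unit normal, its centro-affine surface area is
$$
\Omega(\mathcal H)=\int_{\partial\mathcal H}\kappa(x)^{1/2}\{x\cdot n(x)\}^{-(k-1)/2}\,dx. \tag{2.1}
$$

**Theorem 1.**

1. *$D$ is bounded if and only if $\mathcal H$ is a polytope. Under S, this is also equivalent to (1.1).*
2. *For every $\mathcal H$, $D(y)=O\{(\log y)^{(k-1)/2}\}$ as $y\to\infty$.*
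3. *If $\mathcal H$ is positively curved, then $D(y)\sim\Omega(\mathcal H)(\pi^{-1}\log y)^{(k-1)/2}$.*

**Remark 1.** Part 2 rests on the construction used by Dudley (1974) and Bronshtein and Ivanov (1975) to approximate convex bodies by polytopes. Curvature integrals such as (2.1) also govern best approximation by polytopes (Gruber, 1993). Allowing arbitrary measures $\mu$ is what makes the constant in Part 3 explicit in every dimension.

A *model* consists of a likelihood and a regenerative Markov chain whose invariant distribution is $P\propto\ell\nu_0$. The chain starts at a regeneration, so its tours are independent and identically distributed (iid). Let $N_r$ be the length of tour $r$, and let $S_r(h)$ be the sum of $f_h(T(\theta_i))$ over that tour. We drop the subscript for a generic tour. Then $ES(h)=B(h)EN$, and the usual estimate and its pointwise asymptotic variance are
$$
\hat B_R(h)=\frac{\sum_{r=1}^RS_r(h)}{\sum_{r=1}^RN_r},\qquad \sigma^2(h)=\frac{E\{S(h)-NB(h)\}^2}{(EN)^2}.
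$$
Independent sampling is the case $N=1$.

Fix $\sigma>0$, $b\ge2$ and $\alpha\in(0,1/2)$, and write $\|\cdot\|$ for the supremum norm on $\mathcal H$. Let $\mathcal M$ be the class of models for which
$$
\sup_h\sigma(h)\le\sigma,\qquad\|B\|\le b,\qquad Ee^{N/b}\le b.
$$
When regenerations come from a minorization condition, geometric ergodicity implies that $N$ has an exponential moment (Hobert et al., 2002).

### 2.2. The Width of Globally Valid Bands

An *estimate* is any function of the first $R$ tours. It may use the priors and the constants above but, like $\hat B_R$, it has no other access to the likelihood. For an estimate $\check B$, let
$$
q_R(\check B)=\inf\Bigl\{q:\ \sup_{\mathcal M}\Pr\bigl(R^{1/2}\|\check B-B\|>q\bigr)\le\alpha\Bigr\}.
$$
Limits are taken as $R\to\infty$. The constants implicit in $\asymp$ may depend on $\mathcal H,A,\sigma,b$ and $\alpha$.

**Theorem 2.** *Assume S.*

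1. *For every $\mathcal H$, $q_R(\hat B_R)\asymp D_R^{1/2}$.*
2. *If $\mathcal H$ is positively curved, then for every $x>0$,*
$$
\sup_{\mathcal M}\Pr\Bigl(\|\hat B_R-B\|>x\sigma(D_R/R)^{1/2}\Bigr)\longrightarrow1-e^{-1/x^2}. \tag{2.2}
$$
*Consequently $q_R(\hat B_R)\sim\sigma\{-D_R/\log(1-\alpha)\}^{1/2}$.*

The limit in (2.2) is an extreme-value law. In the worst case the uniform error is caused by a single draw, whose weight is very large on a small cap of $\mathcal H$. This suggests damping large weights, as Ionides (2008) does for a single target. We use the influence function of Catoni (2012),
$$
\psi(a)=-\log(1-a+a^2/2)\quad(0\le a\le1),\qquad\psi(a)=\log2\quad(a\ge1).
$$
With $L=\log(2D_R)$, $\bar N=R^{-1}\sum_rN_r$ and $\hat M=\sigma\bar N\{R/(2L)\}^{1/2}$, define
$$
\tilde B_R(h)=\frac{\sum_{r=1}^R\hat M\,\psi(S_r(h)/\hat M)}{\sum_{r=1}^RN_r}.
$$

**Theorem 3.** *Assume S, and let $q_R^*$ be the infimum of $q_R(\check B)$ over all estimates.*

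1. *For every $\mathcal H$, $q_R^*\asymp q_R(\tilde B_R)\asymp\{\log(2D_R)\}^{1/2}$. In particular, $q_R^*$ stays bounded if and only if $\mathcal H$ is a polytope.*
2. *If $\mathcal H$ is positively curved, then $q_R^*\sim q_R(\tilde B_R)\sim\sigma\{(k-1)\log\log R\}^{1/2}$.*

**Remark 2.** The lower bounds in Theorems 2 and 3 use independent draws and bounded likelihoods under which $T$ is bounded. Each such model satisfies the functional CLT of Doss and Park, but the model changes with $R$. The lower bounds concern a run at one interior point, and we make no claim about serial tempering.

### 2.3. Sharp Conditions for the Functional CLT

We now fix the model, which need not belong to $\mathcal M$. We say that the functional CLT *holds* if $R^{1/2}(\hat B_R-B)$ converges weakly in $C(\mathcal H)$ to a Gaussian process. We say that it *fails strongly* if $B(\cdot)$ and $\sigma(\cdot)$ are bounded, yet $R^{1/2}\|\hat B_R-B\|\to\infty$ in probability along a subsequence.

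For a function $g$ of $\theta$, let $I_g(h)$ be its posterior expectation under $\nu_h$, and let $\hat I_g(h)$ be the ratio of the sums of $gf_h$ and $f_h$ over the $R$ tours. Put $\Psi_a(x)=x^2\log^a(e+x)$.

**Theorem 4.**

1. *If $\mathcal H$ is a polytope, $EN^2<\infty$, and $B(h)$ and $\sigma(h)$ are finite at its vertices, then the functional CLT holds.*
2. *If $\mathcal H$ is not a polytope and S holds, there is a likelihood for which the functional CLT fails strongly under independent sampling.*
3. *For any $\mathcal H$, suppose that*
$$
\sup_hE_P\Psi_a\{(1+|g|)f_h\}<\infty. \tag{2.3}
$$
*Suppose also that either $N$ has an exponential moment and $a=(k+1)/2$, or the draws are independent and $a=(k-1)/2$. Then the functional CLT holds, and $R^{1/2}(\hat I_g-I_g)$ also has a Gaussian limit in $C(\mathcal H)$.*
4. *If $\mathcal H$ is positively curved and S holds, neither exponent can be lowered. For each smaller $a$ there is a model, with a geometrically ergodic chain or with independent draws respectively, in which (2.3) holds for $g=0$ and the functional CLT fails strongly.*

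**Remark 3.** In our setting Part 3 removes the gradient conditions from Theorem 6 of Doss and Park, and (2.3) is weaker than their moment conditions B1 and B2. Indeed, those conditions make the Laplace transform of $(\log(1+|g|),T)$ finite near the origin and at some point $(2+\epsilon_h)(1,h)$ for each $h$. By convexity, the compact set $\{(2,2h):h\in\mathcal H\}$ is then interior to its domain, which gives (2.3). For $k=1$ the exponent agrees with the $x^2\log x$ condition of Doukhan, Massart and Rio (1994) for the ordinary CLT. Each further hyperparameter costs half a power of the logarithm.

**Remark 4.** If $EN^2<\infty$ and the variances are finite on a neighborhood of $\mathcal H$, then Part 1 applies to a slightly larger polytope. Failure in a fixed model with $EN^2<\infty$ therefore requires $\mathcal H$ to reach the edge of the region of finite variance. The likelihoods in Parts 2 and 4 need not be bounded.

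## 3. Illustrations

In both illustrations $\nu_h=\mathcal N(h,I_k)$, so that $T=\theta$ and S holds.

### 3.1. Ellipsoids

The quantity $\Omega$ is invariant under invertible linear maps, so for an ellipsoid centered at $0$ it equals the area of the unit sphere. Among bodies with centroid $0$ this is the largest possible value (Lutwak, 1996). For $k=3$ we get $D_R\sim2\log R$, and with $\alpha=.05$,
$$
q_R(\hat B_R)\sim(6.24\ldots)\,\sigma(\log R)^{1/2},\qquad q_R^*\sim\sigma(2\log\log R)^{1/2}.
$$

### 3.2. Rectangles

For a polytope, $q_R(\hat B_R)$ is bounded in $R$ but can still be large. We show in the Appendix that if there are $d\ge32$ vertices, then
$$
\liminf_Rq_R(\hat B_R)\ge\sigma d^{1/2}/2. \tag{3.1}
$$
For a rectangle with $k\ge5$, the guaranteed half-width is thus at least $2^{k/2-1}$ times the bound on the pointwise standard errors. So the number of terms in (1.1) shows up in the error itself.

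## APPENDIX

The letters $C$ and $c$ denote positive constants. In the proofs of Theorems 2 and 3, these constants and all order symbols are uniform over $\mathcal M$. Write $\bar A=\max_{\mathcal H}A$, $w_t(h)=f_h(t)/F(t)$ and $\mathcal T_y=\{t:F(t)\le y\}$. Note that $F\ge1=F(0)$. Since $0$ is interior to $\mathcal H$,
$$
|t|\le C\log\{eF(t)\}, \tag{A.1}
$$
so the convex set $\mathcal T_y$ is compact. Let $\mu_y$ attain the minimum in the definition of $D(y)$; it exists by weak compactness.

### Proof of Theorem 1

*Part 1.* If $\mathcal H$ has vertices $x_1,\dots,x_d$, then $F\le e^{\bar A}\max_jf_{x_j}$. This gives (1.1) and bounds $D$. Conversely, under S, (1.1) extends to all $t$ by continuity, and the Cauchy–Schwarz inequality then bounds $D$.

Now let $x_1,\dots,x_d$ be any exposed points, and choose $u_j$ with $h\cdot u_j<1=x_j\cdot u_j$ for $h\in\mathcal H\setminus\{x_j\}$. Take $t_j=a_ju_j$ with $a_j>0$ and $F(t_j)=y$, so that $a_j\to\infty$ with $y$. Since $w_{t_j}(h)\le\min\{1,e^{\bar A-a_j(1-h\cdot u_j)}\}$,
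$$
\Bigl\|\sum_{j=1}^dw_{t_j}^2\Bigr\|\le1+o(1). \tag{A.2}
$$
Integrating against $\mu_y$ gives $\liminf D(y)\ge d$. By Straszewicz's theorem, a convex body that is not a polytope has infinitely many exposed points, so in that case $D(y)\to\infty$.

*Part 2.* Let $\mu_0$ be the image, under nearest-point projection onto $\mathcal H$, of the uniform distribution on the sphere of radius $1+\max|h|$. Given $t\ne0$, let $u=t/|t|$, let $x$ maximize $h\cdot u$, and let $z=x+su$, $s\ge1$, lie on the sphere. Then $z$ projects to $x$. If $z'$ projects to $x'$, then $(z'-x')\cdot(x-x')\le0$, and hence
$$
u\cdot(x-x')\le(z-x)\cdot(x-x')\le(z-z')\cdot(x-x')\le|z-z'|^2.
$$
Considering those $z'$ with $|z-z'|^2\le1/(1+|t|)$ and using (A.1), we obtain
$$
\mu_0\{h:w_t(h)\ge e^{-1-\bar A}\}\ge c\,[\log\{eF(t)\}]^{-(k-1)/2}. \tag{A.3}
$$
This is trivial for $t=0$. A multiple of $\mu_0$ now gives the claim.

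*Part 3.* Put $u(x)=n(x)/\{x\cdot n(x)\}$ and $t(x,a)=\nabla A(x)+au(x)$ for $x\in\partial\mathcal H$ and $a\ge0$. By the first-order condition at a maximizer of $f_\cdot(t)$, every $t$ outside the bounded set $\nabla A(\mathcal H)$ has this form. For $t=t(x,a)$ we have $a\le\log F(t)\le a+C$ and
$$
e^{-C|h-x|^2}e^{-a\{1-h\cdot u(x)\}}\le w_t(h)\le e^{-a\{1-h\cdot u(x)\}}\le e^{-ca|h-x|^2}. \tag{A.4}
$$
Let $\mathrm{II}_x$ be the second fundamental form. As $x'\to x$ in $\partial\mathcal H$, both $1-x'\cdot u(x)$ and $1-x\cdot u(x')$ equal
$$
\frac{\mathrm{II}_x(x'-x)}{2\,x\cdot n(x)}+o(|x'-x|^2),
$$
uniformly in $x$. Let $\omega$ be the measure integrated in (2.1). Laplace's method shows that as $a\to\infty$, uniformly in $x$,
$$
\int w_{t(x,a)}^2\,d\omega\sim(\pi/a)^{(k-1)/2}\sim\int e^{-2a\{1-x\cdot u(x')\}}\,\omega(dx').
$$

By the first relation, for any $\eta>0$ the measure $(1+\eta)(\pi^{-1}\log y)^{(k-1)/2}\omega$ is admissible in the definition of $D(y)$ when $y$ is large. Bounded values of $t$ cause no difficulty, because for them $w_t\ge c$.

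For the lower bound take $a=\log y-C$, so that $t(x',a)\in\mathcal T_y$. The function $h\mapsto\int e^{-2a\{1-h\cdot u(x')\}}\omega(dx')$ is convex, so it is maximized on $\partial\mathcal H$. By (A.4) and the second relation,
$$
\Omega(\mathcal H)\le\iint w_{t(x',a)}(h)^2\,\mu_y(dh)\,\omega(dx')\le(1+o(1))D(y)(\pi/a)^{(k-1)/2}.\qquad\square
$$

### Preliminaries for Theorems 2–4

**Lemma 1.**

(a) *If $U(h)=\sum_if_h(t_i)$ is a finite sum with all $t_i\in\mathcal T_y$, then $\|U\|^2\le\int U^2\,d\mu_y$.*

(b) *If $\log(y/R^{1/2})=O(\log\log R)$, then $D(y)\sim D_R$.*

(c) *There is a finitely supported measure $\lambda_y$ on $\{F=y\}$, with mass between $D(y)-C$ and $D(y)$, such that $\int w_t(h)^2\lambda_y(dt)\le1$ for all $h$.*

*Proof.* (a) Let $x$ maximize $U$, and put $\bar t=\sum_it_if_x(t_i)/U(x)\in\mathcal T_y$. Jensen's inequality gives $U(h)/U(x)\ge f_h(\bar t)/f_x(\bar t)\ge w_{\bar t}(h)$. Now square and integrate.

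(b) For $p\ge1$ we have $f_h(t/p)^p\le f_h(t)\le e^{(p-1)\bar A}f_h(t/p)^p$. So $t\in\mathcal T_{y^p}$ implies $t/p\in\mathcal T_y$ and $w_t\ge e^{-(p-1)\bar A}w_{t/p}^p$. Jensen's inequality for $\mu_y/D(y)$ yields
$$
D(y)\le D(y^p)\le\{e^{2\bar A}D(y)\}^{p-1}D(y).
$$
In the stated range, $p-1=O(\log\log R/\log R)$, while $\log D=O(\log\log R)$ by Theorem 1.

(c) Apply the minimax theorem to the continuous kernel $w_t(h)^2$ on $\mathcal T_y\times\mathcal H$. It gives a measure of mass $D(y)$ on $\mathcal T_y$ that satisfies the inequality. At the cost of one unit of mass we may take it to be finitely supported. Points of $\nabla A(\mathcal H)$ have $w_t\ge c$, so they carry mass at most $C$, and we discard them.

For any other $t$, $w_t$ is maximized at some $x\in\partial\mathcal H$. Choose $u$ with $h\cdot u\le1=x\cdot u$ on $\mathcal H$. For $a\ge0$ we have $F(t+au)=e^aF(t)$ and $w_{t+au}\le w_t$, so $t$ can be moved to the level $F=y$. $\square$

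Put $Z=S-NB$ and $Y=\|S\|$. For models in $\mathcal M$ we have $ES(h)^2\le C$. Every draw in a tour has $F\le Y$, so Lemma 1(a) gives $E[Y^2;Y\le y]\le CD(y)$. Summing over dyadic ranges gives $E[Y;Y>y]\le C(\log y)^k/y$ for $y\ge2$. Hence, with $y_R=R^{1/2}(\log R)^{k+1}$,
$$
E[Y;Y>y_R]=o(R^{-1/2}),\qquad\Pr(Y>y_R)=o(R^{-1}). \tag{A.5}
$$
A superscript $\circ$ denotes multiplication by $1\{Y\le y_R\}$. With probability tending to one, $S_r^\circ=S_r$ for all $r\le R$.

We also need an entropy bound, which we obtain by the method of Levental (1988); see also Bertail and Portier (2019). The class $\{f_h\}$ is VC-subgraph. So there is a $v$ such that, for every finitely supported $Q$ and every $\epsilon\le1$, the class is covered by $C\epsilon^{-v/2}$ balls of radius $\epsilon\int F\,dQ$ in $L_1(Q)$ (van der Vaart and Wellner, 1996, Theorem 2.6.7).

Let $G$ be the sum of $F$ over a tour with values $t_1,\dots,t_N$. Then $\{S(h)-S(h')\}^2\le G\sum_i|f_h-f_{h'}|(t_i)$. Given a finitely supported measure $\mathsf Q$ on tours, take $Q=\int G\sum_i\delta_{t_i}\,d\mathsf Q$. It follows that
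$$
\{S(h):h\in\mathcal H\}\text{ is covered by }C\epsilon^{-v}\text{ balls of radius }\epsilon\|G\|_{L_2(\mathsf Q)}\text{ in }L_2(\mathsf Q). \tag{A.6}
$$
Also, $w_t^2\le w_t$ gives $G^\circ\le\int S\,d\mu_{y_R}$, so $E(G^\circ)^2\le CD_R^2$.

**Lemma 2.** *Let $\phi:[0,\infty)\to[0,M]$ be 1-Lipschitz, with $x-x^2/M\le\phi(x)\le x$. Then*
$$
\Bigl\|\sum_{r\le R}\{\phi(S_r)-N_rB\}\Bigr\|=O_P\bigl\{(RL)^{1/2}+ML+R/M\bigr\}.
$$

*Proof.* The argument is standard (Giné and Guillou, 2001). Replace $S_r$ by $S_r^\circ$. By (A.5), $\|E\phi(S^\circ)-B\,EN\|\le C/M+o(R^{-1/2})$. Also, $\sum_r(N_r-EN)=O_P(R^{1/2})$. By symmetrization it remains to bound $\Xi=E\|\sum_r\varepsilon_r\phi(S_r^\circ)\|$, where the $\varepsilon_r$ are random signs.

Put $\rho^2=R+\|\sum_r\phi(S_r^\circ)^2\|$ and $\Gamma^2=\sum_r(G_r^\circ)^2$. Dudley's entropy bound, (A.6), and the Cauchy–Schwarz and Jensen inequalities give
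$$
\Xi\le CE\bigl[\rho\log^{1/2}(e+\Gamma R^{-1/2})\bigr]\le C(L\,E\rho^2)^{1/2}.
$$
Symmetrization and contraction give $E\rho^2\le CR+8M\Xi$. Hence $\Xi\le C\{(RL)^{1/2}+ML\}$. $\square$

**Lemma 3.** *Suppose that $EZ(h)^2\le\tau^2$ for all $h$. Suppose also that on an event of probability $p$, determined by the tour, we have $Z(h^*)\ge z>0$ at a point $h^*$ determined by the tour. Then for $0<\delta<1$,*
$$
\Pr\Bigl(\Bigl\|\sum_{r\le R}Z_r\Bigr\|\ge(1-\delta)z\Bigr)\ge1-e^{-Rp}-Rp\,\frac{R\tau^2}{\delta^2z^2}.
$$

*Proof.* With probability at least $1-e^{-Rp}$ the event occurs for some tour. Given such a tour $r$, Chebyshev's inequality shows that the other tours contribute more than $\delta z$ in absolute value at $h_r^*$ with probability at most $R\tau^2/(\delta z)^2$. Take a union bound over $r$. $\square$

*From discrete laws to likelihoods.* The lower bounds in Theorems 2 and 3 use independent draws from finitely supported laws for $T$ that satisfy the constraints defining $\mathcal M$ strictly. Under S, replace each atom by $\nu_0$ conditioned on $T$ lying in a small ball around that atom, the balls being disjoint. The result is the posterior for a bounded step-function likelihood. For given $R$, the changes in $B$, $\sigma(\cdot)$ and $\hat B_R$ can be made arbitrarily small. The position of a draw within its ball carries no information about the masses of the atoms. So it suffices to treat discrete laws.

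### Proof of Theorem 2

If $\mathcal H$ is a polytope, then $EY^2\le C$. Apply Lemma 2 with $\phi(x)=x\wedge M$ and $M=R^{1/2}$, and note that $E\sum_r(Y_r-M)_+\le CR^{1/2}$. This gives the upper bound, and the lower bound is contained in Theorem 3. From now on $D=D_R\to\infty$.

*Lower bound.* Fix $x>0$ and a small $\eta>0$, and put $y=x\sigma(RD)^{1/2}$. Let $T$ have law $(1-\eta)\sigma^2y^{-2}\lambda_y$, with the remaining mass at $0$. Since $f_h(0)\le1$,
$$
\operatorname{Var}f_h(T)\le E\{f_h(T)-f_h(0)\}^2\le(1-\eta)\sigma^2\{1+D(y)/y^2\},
$$
and $B\le1+\sigma^2D(y)/y$. So for large $R$ the constraints hold strictly. The event $T\ne0$ has probability $p$ with $Rp\to(1-\eta)/x^2$, and on it $\max_hZ(h)\ge y-2$. Apply Lemma 3, using $R/y^2\to0$, and then let $\eta$ and $\delta$ tend to $0$. By continuity in $x$, the left side of (2.2) has limit inferior at least $1-e^{-1/x^2}$. This proves the lower bounds in both parts.

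*The largest tour.* Let $y=x\sigma(EN)(RD)^{1/2}$. Since $\Pr(Y>y)\to0$ and $EN^4\le C$, we have $E[S(h)^2;Y>y]\le\{\sigma EN+o(1)\}^2$. By Lemma 1 and (A.5),
$$
R\Pr(Y>y)\le Ry^{-2}\int E[S(h)^2;Y>y]\,\mu_{y_R}(dh)+o(1)\le x^{-2}+o(1).
$$
Therefore
$$
\Pr\bigl(\max_{r\le R}Y_r>y\bigr)\le1-e^{-1/x^2}+o(1). \tag{A.7}
$$

*Reduction to the largest tour.* Put $M=R^{1/2}D^{1/3}$. Let $\mathcal E_j$ be the event that for some $h$, more than $j$ of $S_1^\circ(h),\dots,S_R^\circ(h)$ exceed $M$. If $\Pr(\mathcal E_j)\to0$, then Lemma 2 with $\phi(x)=x\wedge M$ gives
$$
\Bigl\|\sum_rZ_r\Bigr\|\le j\max_rY_r+o_P\{(RD)^{1/2}\}.
$$
We have $\hat B_R-B=\sum_rZ_r/(R\bar N)$ and $\bar N/EN\to1$ in probability. In view of (A.7), it is enough to prove that $\Pr(\mathcal E_j)\to0$ for some fixed $j$, and for $j=1$ when $\mathcal H$ is positively curved.

*The curved case.* The function $e^AS_1^\circ S_2^\circ$ is a finite sum of terms $f_h(t)$ with $F(t)\le e^{\bar A}y_R^2$. By Lemma 1(a), independence and Part 3 of Theorem 1,
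$$
E\|S_1^\circ S_2^\circ\|^2\le C\,D(e^{\bar A}y_R^2)\le CD.
$$
Thus $\Pr(\mathcal E_1)\le CR^2D/M^4=CD^{-1/3}\to0$.

*The general case.* We use a ghost sample. Let $s=\lceil D^{1/3}\rceil$ and extend the run to $sR$ tours. Let $\mathcal E'$ be the event that some $h$ witnesses $\mathcal E_j$ and also has $S_r^\circ(h)\le M/2$ for all $R<r\le sR$. Since $sR/M^2\to0$, Markov's inequality gives $\Pr(\mathcal E')\ge(1-o(1))\Pr(\mathcal E_j)$.

With probability tending to one, $\sum_{r\le sR}(G_r^\circ)^2\le RD^3$. In that case (A.6) provides at most $CD^{2v}$ vectors that approximate all the vectors $(S_r^\circ(h))_{r\le sR}$ to within $M/4$ in every coordinate. On $\mathcal E'$, one of them has more than $j$ coordinates above $3M/4$, and all such coordinates are among the first $R$. Under a random permutation of the tours, a given vector has this property with probability at most $s^{-j}$. By exchangeability, $\Pr(\mathcal E')\le o(1)+CD^{2v-j/3}$, and we take $j>6v$. $\square$

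*Verification of (3.1).* Take $y=\sigma(dR)^{1/2}$ and the points $t_j$ of (A.2). Give each of them mass $(1-\eta)\sigma^2/y^2$, and put the rest at $0$. The constraints hold as before. By Lemma 3 with $\delta=1/2$, we have $\|\sum_rZ_r\|\ge(y-2)/2$ with probability at least $1-e^{-(1-\eta)}-4/d-o(1)$. For $d\ge32$ and small $\eta$, this exceeds $1/2$.

### Proof of Theorem 3

*Upper bound in Part 1.* The function $\psi$ is concave and 1-Lipschitz. It satisfies $a-a^2/2\le\psi(a)\le a$ and $|\psi'(a)-1|\le a$. By concavity, $M\psi(x/M)$ is nondecreasing in $M$. For any fixed small $\eta>0$, with probability tending to one $\hat M$ lies between the two deterministic values
$$
M=\gamma\sigma(EN)\{R/(2L)\}^{1/2},\qquad\gamma=1\pm\eta.
$$
It is therefore enough to treat these two values. Lemma 2 then gives $\|\tilde B_R-B\|=O_P\{(L/R)^{1/2}\}$.

*Upper bound in Part 2.* Here $e^L\asymp(\log R)^{(k-1)/2}$. We proceed in three steps.

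*Step 1: one point.* Put $a=S(h)/M$, $d=NB(h)/M$ and $X(h)=\psi(a)-d$. We have $e^{\psi(a)}\le1+a+a^2/2$ and $e^{-\psi(a)}\le1-a+\min(a^2/2,a)$. These give
$$
\begin{aligned}
e^{X}&\le1+(a-d)+(a-d)^2/2+ad^2/2,\\
e^{-X}&\le1-(a-d)+(a-d)^2/2+a^{3/2}d+d^3e^d.
\end{aligned}
$$
Now $E(a-d)=0$ and $E(a-d)^2\le2L/(\gamma^2R)$. The remaining terms have expectation $O(M^{-5/2})=o(1/R)$. Hence
$$
E\exp\Bigl\{\pm\sum_rX_r(h)\Bigr\}\le\exp\{\gamma^{-2}L+o(1)\}. \tag{A.8}
$$

*Step 2: a net.* For small fixed $\delta$ we construct a set $\mathcal H_1$ of at most $C_\delta e^L$ points such that every $h\in\mathcal H$ has an $h'\in\mathcal H_1$ with
$$
E\{S^\circ(h)-S^\circ(h')\}^2\le C\delta^2. \tag{A.9}
$$
Write $h=(1-\epsilon)x$ with $x\in\partial\mathcal H$. On $\{Y\le y_R\}$, (A.1) gives $|\nabla\log S|\le C\log R$. So, changing $S^\circ$ by a factor $e^{O(\delta)}$, we may assume that $\epsilon\ge\delta/\log R$.

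Choose $\epsilon'$ with $\epsilon'\le\epsilon\le(1+\delta)\epsilon'$ from a geometric progression starting at $\delta/\log R$. Choose $x'$ nearest to $x$ in a $\delta\sqrt{\epsilon'}$-net of $\partial\mathcal H$, and set $h'=(1-\epsilon')x'$. Summing the sizes of these nets gives the stated cardinality.

The vector $h'-h$ has length at most $C\delta\sqrt\epsilon$, and its component along $n(x)$ is at most $C\delta\epsilon$ in absolute value. It follows that $h\pm z\in\mathcal H$ for $z=c(h'-h)/\delta$ and $c$ small. For $\epsilon\ge1/2$ this is clear. For $\epsilon<1/2$, the gauge of $\mathcal H$ at $h\pm z$ is at most $1-\epsilon+|u(x)\cdot z|+C|z|^2\le1$.

The function $U=e^AS^\circ$ is convex and nonnegative, so
$$
|U(h')-U(h)|\le(\delta/c)\{U(h+z)+U(h-z)\}.
$$
Since also $|A(h')-A(h)|\le C\delta$, (A.9) follows. By (A.8) and a union bound, with probability tending to one,
$$
\max_{h'\in\mathcal H_1}\Bigl|\sum_rX_r(h')\Bigr|\le(1+\gamma^{-2}+\eta)L.
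$$

*Step 3: increments.* Let $W(h)$ be the centered sum of the variables $\psi(S_r^\circ(h)/M)$, and let $\beta(h)=R\,E\{\psi(S^\circ(h)/M)-S^\circ(h)/M\}$. By (A.5), $\sum_rX_r=W+\beta+O_P(L^{1/2})$ uniformly in $h$. From (A.9) and $|\psi'(a)-1|\le a$ we get $|\beta(h)-\beta(h')|\le C\delta L$.

The summands of $W(h)-W(h')$ are bounded by 2, and their total variance is at most $C\delta^2L$. Bennett's bound on the moment generating function, with $s=\log(1/\delta)$, gives
$$
Ee^{\pm s\{W(h)-W(h')\}}\le\exp(C\delta^2e^{2s}L)=e^{CL}.
$$
A net of $\mathcal H$ with mesh $\zeta=(\log R)^{-k-2}$ has at most $e^{CL}$ points. So, with probability tending to one, $|W(h)-W(h')|\le CL/\log(1/\delta)$ for every $h$ in this finer net.

Finally, $S^\circ$ has Lipschitz constant $CY^\circ\log R$, whose $L_2$ norm is at most $C(\log R)^{k+1}$. By symmetrization and Dudley's bound, the expected oscillation of $W$ over distances at most $\zeta$ is
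$$
O\bigl\{L^{1/2}(\log R)^{k+1}\zeta\log^{1/2}(1/\zeta)\bigr\}=o(1).
$$
Taking $\delta$ small, we conclude that $\|\sum_rX_r\|\le(1+\gamma^{-2}+2\eta)L$ with probability tending to one. Multiply by $M/(R\bar N)$ and let $\eta\to0$. This gives $q_R(\tilde B_R)\le(1+o(1))\sigma(2L)^{1/2}$, as required.

*Lower bound for polytopes.* Fix $t\ne0$. Compare the laws $(1-p)\delta_0+p\delta_t$ for $p=p_0$ and $p=p_0+cR^{-1/2}$, with $p_0$ and $c$ small. The two samples are at total variation distance less than $1-2\alpha$, and the two functions $B$ differ by a multiple of $R^{-1/2}$. So $q_R^*$ is bounded away from $0$.

*Lower bound otherwise.* We use independent two-point priors, as in Korostelev (1993). Fix $K\ge1$ and a small $\eta>0$, and put $\Lambda=\log R$ and $y=(1-\eta)\sigma K^{-1}(R/\Lambda)^{1/2}$. Suppose that we have points $t_1,\dots,t_J$ in $\{F=y\}$, where $J\to\infty$ and $J\le\Lambda^k$, and maximizers $x_j$ of $w_{t_j}$, such that
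$$
\Bigl\|\sum_jw_{t_j}^2\Bigr\|\le K^2,\qquad\max_j\sum_{i\ne j}w_{t_i}(x_j)\to0. \tag{A.10}
$$
Let $z=(1-\eta)(2\log J)^{1/2}$ and $\epsilon=z\Lambda^{-1/2}$. For $\xi\in\{-1,1\}^J$, let $T$ have law proportional to
$$
Q_\xi=\delta_0+(\Lambda/R)\sum_j(1+\epsilon\xi_j)\delta_{t_j}.
$$
For large $R$ the variances are at most $(1+\epsilon)(\Lambda/R)(K^2y^2+J)<\sigma^2$, and $B_\xi\le1+o(1)$. The mass of $Q_\xi$ is $1+O(J\Lambda/R)$. By (A.10) there are numbers $b_j$, not depending on $\xi$, such that
$$
B_\xi(x_j)=b_j+(1-\eta)\sigma K^{-1}zR^{-1/2}\{\xi_j+o(1)\}
$$
uniformly in $j$ and $\xi$. So an estimate with error at most $(1-\eta)^2\sigma K^{-1}zR^{-1/2}$ recovers $\xi$.

Let $\xi$ be uniformly distributed, and give the statistician a Poisson sample with intensity $(R+R^{2/3})Q_\xi$. With probability tending to one, this supplies at least $R$ iid draws. The count at $0$ is uninformative. The counts at the $t_j$ are independent Poisson variables with means $\Lambda'(1+\epsilon\xi_j)$, where $\Lambda'\sim\Lambda$.

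For counts within $\sqrt{\Lambda'}$ of $\Lambda'$, both likelihood ratios with respect to the Poisson law of mean $\Lambda'$ equal $\exp\{-(1+o(1))z^2/2\}$. The Bayes error for each sign is therefore at least $J^{-(1-\eta)^2-o(1)}$. By independence, the probability of recovering all $J$ signs tends to $0$. Thus, for large $R$,
$$
q_R^*\ge(1-\eta)^3\sigma K^{-1}(2\log J)^{1/2}. \tag{A.11}
$$

It remains to construct points satisfying (A.10). If $\mathcal H$ is positively curved, take a maximal set of boundary points $x_j$ separated by $\Lambda^{-1/2}\log\Lambda$. Let $t_j=t(x_j,a_j)$, with $a_j$ chosen so that $F(t_j)=y$. By (A.4), at each $h$ all but at most one of the $w_{t_j}(h)$ are below $\exp(-c\log^2\Lambda)$. So (A.10) holds for every fixed $K>1$. Since $2\log J\sim(k-1)\log\Lambda$, (A.11) proves Part 2.

For a general $\mathcal H$ with $D=D_R\to\infty$, let $J=\lfloor D^{1/(k+6)}\rfloor$, and draw the $t_j$ independently from $\lambda_y$ normalized to a probability. The sets $\mathcal C_j=\{h\in\mathcal H:w_{t_j}(h)\ge J^{-2}\}$ are compact and convex. By Markov's inequality, a fixed $h$ belongs to $\mathcal C_j$ with probability at most $2J^4/D$.

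Suppose that $k+1$ of these sets meet, and let $h^*$ be the point of their intersection nearest to $0$. Then $h^*$ is already the nearest point of the intersection of some $k$ of them. This is clear if $h^*=0$. Otherwise it follows from Helly's theorem, applied to these sets together with the open ball of radius $|h^*|$ about $0$. So the remaining set contains a point determined by the other $k$.

By independence, the probability that some $k+1$ of the sets meet, or that $x_j\in\mathcal C_i$ for some $i\ne j$, is at most $CJ^{k+5}/D\to0$. Outside these events (A.10) holds with $K^2=k+1$. Since $\log J\asymp\log D$, (A.11) proves Part 1. $\square$

### Proof of Theorem 4

*Parts 1 and 3.* Put $\tilde F=(1+|g|)F$, with $g=0$ in Part 1, and let $\tilde G$ be the sum of $\tilde F$ over a tour. It suffices to show that $E\tilde G^2<\infty$. Indeed, the proof of (A.6) applies to the tour sums of both $f_h$ and $gf_h$, with envelope $\tilde G$. These sums are continuous in $h$. They therefore form Donsker classes, by the uniform entropy theorem (van der Vaart and Wellner, 1996, Theorem 2.5.2). Since $N\le\tilde G$ and $B$ is continuous and positive, the delta method for ratios gives the conclusions.

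In Part 1, $\tilde G\le e^{\bar A}\sum_jS(x_j)$, the sum being over the vertices. This is square integrable.

In Part 3, (A.3) gives
$$
\tilde F^2\log^{a-(k-1)/2}(e\tilde F)\le C\int\Psi_a\{(1+|g|)f_h\}\,\mu_0(dh).
$$
This settles the independent case. In the other case it gives $E_P[\tilde F^2\log(e\tilde F)]<\infty$. For $x\ge1$ and $s>0$ we have $Nx\le s^{-1}x\log x+Ne^{sN}$. Since $\tilde G^2\le N\sum_i\tilde F(\theta_i)^2$,
$$
E\tilde G^2\le2s^{-1}(EN)\,E_P[\tilde F^2\log\tilde F]+E[N^2e^{sN}],
$$
which is finite for small $s$.

*Parts 2 and 4.* Let $y_j\to\infty$, and let $d_j$ be the mass of $\lambda_{y_j}$. Increasing $a$ only strengthens (2.3), so it suffices to treat the ranges of $a$ below. Define $n_j$ and $\epsilon_j$ as follows.

- Part 2: $n_j=1$ and $\epsilon_j=2^{-j}$.
- Part 4, independent draws, $0\le a<(k-1)/2$: $n_j=1$ and $\epsilon_j=2^{-j}(\log y_j)^{-a}$.
- Part 4, Markov chain, $1\le a<(k+1)/2$: $n_j=\lceil\log y_j\rceil$ and $\epsilon_j=2^{-j}(\log y_j)^{1-a}$.

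By Theorem 1 we can let $y_j$ grow so fast that $K_j=\epsilon_jd_j\to\infty$, while $p_j=K_j/(n_jy_j)^2$ satisfies $\sum_jp_jy_j\le1/2$.

For each $j$ and each atom $t$ of $\lambda_{y_j}$, choose a string of $n_j$ balls lying within distance 1 of $t$. Choose also a base ball lying within distance 1 of $0$, and take all these balls to be disjoint. A visit to a ball means a fresh draw from $\nu_0$ conditioned on $T$ lying in that ball. Give the string $(j,t)$ probability $\epsilon_j\lambda_{y_j}\{t\}/(n_jy_j)^2$.

In the independent case, each draw visits a string with its assigned probability, and otherwise visits the base ball. In the Markov case, the chain moves from the base ball to the start of a string with the same probabilities, and otherwise revisits the base ball. It traverses a string in order and then returns to the base ball, and from any other state it moves directly to the base ball. Tours begin at visits to the base ball. The sequence of balls is an irreducible aperiodic chain, and $Ee^N<\infty$ because $\sum_jp_jy_j<\infty$. So the chain is geometrically ergodic (Meyn and Tweedie, 1993, Chapter 15). In either case $P\ll\nu_0$, and we take $\ell=dP/d\nu_0$.

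On the string $(j,t)$ we have $cy_jw_t(h)\le f_h\le Cy_jw_t(h)$. Lemma 1(c) therefore gives, uniformly in $h$,
$$
ES(h)^2\le C+C\sum_j\epsilon_j<\infty
$$
and, in Part 4,
$$
E_P\Psi_a(f_h)\le C+C\sum_j\epsilon_jn_j^{-1}(\log y_j)^a<\infty.
$$
In particular, $B(\cdot)$ and $\sigma(\cdot)$ are bounded.

A tour enters a string of level $j$ with probability $p_j$, and for large $j$ it then has $\sup_hZ(h)\ge z_j=cn_jy_j$, this value being reached at a maximizer of $w_t$. Put $R_j=\lceil K_j^{1/4}/p_j\rceil$. Then $R_jp_j\sim K_j^{1/4}$ and $z_j^2/R_j\asymp K_j^{3/4}$. By Lemma 3 with $\delta=1/2$,
$$
R_j^{1/2}\|\hat B_{R_j}-B\|\ge cK_j^{3/8}
$$
with probability tending to one. $\square$
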